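\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\free}{\operatorname{free}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ggap}{\textsf{Group GAP}}
\newcommand{\gap}{\textsf{GAP}}
\newcommand{\Fill}{\textsc{Fill}}

\title{Group GAP with Arbitrary Bin Capacities:\\ Nearly Tight Bounds under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In {\ggap}, items with sizes and bin-dependent profits come in groups, and a group earns its profit only if it is packed in full. Kulik, Sarpatwar, Schieber and Shachnai gave a $\frac16$-approximation for $m$ identical bins, provided that no group needs more than half of the total capacity. We study the problem with bins of arbitrary capacities.

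Suppose that each group can be packed fractionally into a $\delta$ fraction of every bin, with items using only bins in which they fit. Fix $\delta\le\frac12$ and let $k=\lceil 1/(2\delta)\rceil$. We give a randomized polynomial time $\Omega((\log m)^{-1/k})$-approximation algorithm. Under the randomized Exponential Time Hypothesis (ETH), this ratio is optimal up to a factor $(\log\log m)^{O(1)}$. Under randomized Gap-ETH, it is optimal up to a constant factor whenever $1/(2\delta)$ is not an integer. In contrast, we obtain a constant ratio for all $\delta\le\frac12$ in randomized quasi-polynomial time. For $\delta>\frac12$, it is NP-hard to achieve any positive ratio.

Our main tools are a filling procedure that derives valid inequalities from its own failures, a reduction that runs one consistency test at each scale of capacities, and a rounding of the configuration LP that packs every item with the help of polylogarithmically many reserved bins.
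\end{abstract}

\section{Introduction}
\label{sec:intro}

Many allocation problems involve requests that consist of several parts and are worthless unless every part is served. The \emph{generalized assignment problem} ({\gap}) models the placement of independent items into bins, with profits that depend on the placement. Kulik, Sarpatwar, Schieber and Shachnai~\cite{KSSS19} introduced {\ggap} to model requests with several parts, and studied it for identical bins. We consider bins of arbitrary capacities, as is standard for {\gap} and for multiple knapsack.

An instance has a set $I$ of $n$ items, partitioned into a family $\cG$ of groups, and $m\ge2$ bins of capacities $c_1\ge\dots\ge c_m>0$. Item $i$ has a size $0<s_i\le c_1$, and a profit $p_{i,j}\ge0$ in bin $j$. We set $p_{i,j}=0$ when $s_i>c_j$. A solution selects some groups and assigns all of their items to bins, without exceeding any capacity. Its profit is the sum of $p_{i,j}$ over the assigned pairs, and $\OPT$ is the maximum profit. All numbers are rational, and $N$ is the length of the input.

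Some bound on the groups is needed, since it is NP-hard even to decide whether one group can be packed. For $X\subseteq I$ and $0<t\le c_1$, let
\[
s(X,t)=\sum_{i\in X:\ s_i\ge t}s_i,\qquad C(t)=\sum_{j:\ c_j\ge t}c_j,\qquad
\lambda(X)=\max_{0<t\le c_1}\frac{s(X,t)}{C(t)} .
\]
We call $\lambda(X)$ the \emph{load} of $X$. By Hall's theorem, it is the least $\lambda$ for which $X$ has a fractional assignment that uses at most $\lambda c_j$ of each bin $j$ and sends items only to bins in which they fit. Every set that can be packed has load at most $1$. We write {\ggap}$(\delta)$ for the instances in which every group has load at most $\delta$. For unit bins, the load is the total size divided by $m$. Thus the problem solved in~\cite{KSSS19} is {\ggap}$(\frac12)$ with identical bins.

The applications proposed in~\cite{KSSS19} concern videos whose segments must all be stored on servers or caches. In such a network, the storage of a data center, a base station and a mobile device differ by orders of magnitude. We show that this changes the approximability of the problem, and that the change is governed by $\delta$ in a precise way.

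\subsection{Prior Work}

Without groups, unequal capacities cause little harm. Multiple knapsack has a PTAS for arbitrary capacities~\cite{CK05}. For {\gap}, the rounding of Shmoys and Tardos~\cite{ST93} gives ratio $\frac12$~\cite{CK05}, and the configuration LP gives a ratio slightly above $1-e^{-1}$~\cite{FGMS11,FV06}.\footnote{A $\rho$-approximation algorithm returns a feasible solution of profit at least $\rho\cdot\OPT$. Our randomized algorithms always return a feasible solution, and reach the stated profit with high probability.}

For identical bins, Kulik et al.~\cite{KSSS19} obtained ratio $\frac16$ for {\ggap}$(\frac12)$. They showed that the value of the assignment LP is a submodular function of the set of items. They maximize this function using half of the capacity, and spend the \emph{reserved} half in a filling phase that completes the packing. This approach builds on work of Adany et al.~\cite{AF+16}, who gave a constant ratio for a variant in which each group has at most $m/2$ items and must use distinct bins. Chen and Zhang~\cite{CZ16} studied identical bins with profits that do not depend on the bin. They gave an essentially tight ratio of $\frac12-\eps$ for $\frac13<\delta\le\frac23$, and showed that a constant ratio is NP-hard for $\delta>\frac23$.

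For arbitrary capacities and bin-independent profits, Castillo-Zunino and Keskinocak~\cite{CZK20} reach the optimal profit by overloading bins. Their polynomial time algorithm exceeds each capacity by at most $2c_1$. We are not aware of an earlier nontrivial guarantee for {\ggap}$(\delta)$ that respects arbitrary capacities, or of a super-constant hardness result for $\delta\le\frac12$.

\subsubsection{Optimization under Several Knapsack Constraints}

With $d$ knapsack constraints, randomized rounding gives ratios that are inverse polynomial in $d$, with an exponent that improves as the elements get smaller. This holds for linear~\cite{S99} and for monotone submodular~\cite{BKNS12} objectives. Chekuri and Khanna~\cite{CK04} proved hardness results of the same form when $d$ is polynomial in the input length. Doron-Arad, Kulik and Manurangsi~\cite{DKM24} showed that Gap-ETH rules out ratio $\omega(1/\sqrt d)$ even for large constant $d$, in polynomial time whose exponent does not depend on $d$. These lower bounds do not transfer directly to bins. The constraints imposed by bins are nested, because an item can always move to a larger bin that has room.

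\subsection{Contribution and Techniques}

Fix $0<\delta\le\frac12$, and let $k=\lceil1/(2\delta)\rceil$. Our main result is that, under ETH, the best polynomial time ratio for {\ggap}$(\delta)$ is
\[
(\log m)^{-1/k+o(1)} .
\]
Here and below, ETH and Gap-ETH are assumed for randomized algorithms. The exponent is $1$ at $\delta=\frac12$, it is $\frac12$ for $\frac14\le\delta<\frac12$, it is $\frac13$ for $\frac16\le\delta<\frac14$, and so on. In detail, we prove the following.
\begin{itemize}
\item There is a randomized polynomial time $\Omega((\log m)^{-1/k})$-approximation algorithm, where the hidden constant depends on $\delta$ (Theorem~\ref{thm:main}).
\item Under ETH, this ratio is optimal up to a factor $(\log\log m)^{O(1)}$. Under Gap-ETH, it is optimal up to a constant factor if $1/(2\delta)$ is not an integer. Both bounds hold even if every group has profit $1$ wherever it is placed (Theorem~\ref{thm:hard}).
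\item {\ggap}$(\frac12)$ has a randomized constant factor approximation in time $N^{O(\log^4N)}$ (Theorem~\ref{thm:quasi}). Hence the lower bounds cannot be strengthened to NP-hardness, unless NP has randomized quasi-polynomial time algorithms.
\item For $\delta>\frac12$, any positive ratio is NP-hard. If sizes may depend on the bin, the same holds for every $\delta>0$ (Proposition~\ref{prop:limits}).
\end{itemize}

The polynomial time algorithm follows the plan of~\cite{KSSS19}, but reserves capacity at $O(\log m)$ scales at once. The selection of groups adapts known rounding methods. The difficult part is the filling phase, since at load $\frac12$ the assignment LP can exceed the best complete packing by an unbounded factor. We fix a sparse set of profitable placements and try to complete it greedily. We prove that a failure yields a new inequality that holds for \emph{every} complete packing. After polynomially many failures, the procedure succeeds.

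The lower bound shows that the loss caused by reserving capacity cannot be avoided in polynomial time. We use one scale of capacities for each of about $K^k$ tests, where $K$ is the value of the intended solution. When the $k$ groups that own a scale are selected, their items occupy just over half of almost every bin of that scale. The remaining gaps then compare numbers encoded in the sizes of other items. We compress the source formula using dispersers, as in Chalermsook et al.~\cite{C+17}, and we encode an equality by two inequalities, as in~\cite{DKM24}.

The quasi-polynomial algorithm guesses the groups of large load, and reserves room for them only in the $O(\log^2n)$ largest bins. To make this suffice, we round the configuration LP so that it keeps a constant fraction of the profit and leaves very little volume unpacked. The rounding combines prefix constraints, in the tradition of~\cite{KK82,R12}, with a deterministic form of the sub-isotropic rounding of Bansal~\cite{B19}.

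\section{Approximation Algorithm}
\label{sec:alg}

We first state the tools used by the algorithm, and then combine them.

\subsection{Basic Definitions and Tools}

For $X\subseteq I$ let $s(X)=\sum_{i\in X}s_i$. For $S\subseteq\cG$ let $I(S)=\bigcup_{G\in S}G$. We write $[h]=\{1,\dots,h\}$. Logarithms are binary unless stated otherwise.

\subsubsection{The Submodular Relaxation}

For $X\subseteq I$, let
\[
\phi(X)=\max\Big\{\sum_{i\in X,\,j\in[m]}p_{i,j}x_{i,j}\ :\ x\ge0,\ \ \sum_{j}x_{i,j}\le1\ \ \forall i,\ \ \sum_{i\in X}s_ix_{i,j}\le c_j\ \ \forall j\Big\}.
\]

\begin{lemma}[\cite{KSSS19,ST93,CK05}]
\label{lem:phi}
The function $\phi$ is monotone and submodular. Given $X$, a subset of $X$ can be packed with profit at least $\phi(X)/2$ in polynomial time.
\end{lemma}

Submodularity is proved in~\cite{KSSS19} for unit bins. The same proof covers arbitrary capacities, as we recall in the Appendix. It follows that $\psi(S)=\phi(I(S))$ is a monotone submodular function on $\cG$, with $\psi(\emptyset)=0$.

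The load is approximately determined by few thresholds.

\begin{lemma}
\label{lem:check}
For $\eps>0$, one can compute a set of at most $1+\log_{1+\eps}m$ \emph{checkpoints} $\tau$ such that $\lambda(X)\le(1+\eps)\max_\tau s(X,\tau)/C(\tau)$ for all $X\subseteq I$. Consequently, for any $\theta>0$, a feasible solution contains at most $2(1+\log m)/\theta$ groups of load greater than $\theta$.
\end{lemma}

\begin{proof}
The maximum defining $\lambda(X)$ is attained at an item size. Since $c_1\le C(t)\le mc_1$, the value $\lfloor\log_{1+\eps}(C(t)/c_1)\rfloor$ sorts the item sizes $t$ into at most $1+\log_{1+\eps}m$ buckets. Take the smallest size $\tau$ in each bucket. Every $t$ in that bucket satisfies $s(X,t)\le s(X,\tau)$ and $C(\tau)\le(1+\eps)C(t)$.

For the second claim, take $\eps=1$. A group $G$ of load greater than $\theta$ has $s(G,\tau)>\theta C(\tau)/2$ at some checkpoint. A feasible solution has at most $2/\theta$ such groups for each checkpoint.
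\end{proof}

The next theorem, proved in Section~\ref{sec:select}, selects the groups.

\begin{theorem}[Selection with reserved capacity]
\label{thm:select}
Let $k\ge2$ be an integer, and let $\delta,\eps>0$ satisfy $(k-1)\delta\le\frac12-3\eps$. Suppose that every group has load at most $\delta$. Let $f$ be a monotone submodular function on $\cG$ with $f(\emptyset)=0$, given by a value oracle, and let $f^*=\max\{f(S):\lambda(I(S))\le1\}$. In randomized polynomial time one can find $S\subseteq\cG$ with $\lambda(I(S))\le\frac12-\eps$ and, with high probability,
\[
f(S)\ge\frac{\eps}{32}\,(4d)^{-1/k}f^*,\qquad\text{where } d=1+\log_{1+\eps}m .
\]
\end{theorem}

\subsubsection{Complete Packings}

A \emph{complete packing} of $X$ assigns all items of $X$ to bins within their capacities. Let $\opt(X)$ be the maximum profit of a complete packing. We prove the following in Section~\ref{sec:fill}.

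\begin{theorem}[Filling]
\label{thm:fill}
Every $X\subseteq I$ with $\lambda(X)\le\frac12$ has a complete packing. In polynomial time one can find a complete packing of profit
\begin{enumerate}
\item[(a)] at least $\eps\,\phi(X)/28$, if $\lambda(X)\le\frac12-\eps$ for some $\eps>0$;
\item[(b)] at least $\kappa_0\opt(X)$, where $\kappa_0>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

In part (b), $\opt(X)$ cannot be replaced by $\phi(X)$. Take $q$ bins of capacity $1$ and $2q$ bins of capacity $\frac12+\eps$. Let $X$ contain $\lfloor q/(1+4\eps)\rfloor$ worthless items of size $\frac12+2\eps$, and $q$ items of size $\frac12+\eps$ that earn $1$ in the unit bins and $0$ elsewhere. Then $\lambda(X)\le\frac12$ and $\phi(X)=q$, but $\opt(X)\le4\eps q+1$.

\subsection{The Algorithm}

\begin{algorithm}[h]
\caption{Approximation for {\ggap}$(\delta)$}
\label{alg:main}
\begin{algorithmic}[1]
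\State Let $\delta'=\delta$ if $\delta<\frac12$, and $\delta'=\frac14$ if $\delta=\frac12$. Set $k'=\lceil1/(2\delta')\rceil$ and $\eps=\frac13\big(\frac12-(k'-1)\delta'\big)$.
\State Apply Theorem~\ref{thm:select}, with $k',\delta',\eps$ and $f=\psi$, to the groups of load at most $\delta'$. Let $S$ be its output.
\State Pack $I(S)$ using Theorem~\ref{thm:fill}(a).\label{step:many}
\State For each group $G$, pack $G$ alone using Theorem~\ref{thm:fill}(b).\label{step:one}
\State Return the most profitable packing found.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Fix $0<\delta\le\frac12$ and let $k=\lceil1/(2\delta)\rceil$. Algorithm~\ref{alg:main} is a randomized polynomial time $\Omega((\log m)^{-1/k})$-approximation algorithm for {\ggap}$(\delta)$.
\end{theorem}

\begin{proof}
We have $k'\ge2$ and $\eps>0$. Let $V$ be the profit that an optimal solution earns from groups of load at most $\delta'$. Then $f^*\ge V$, so Step~\ref{step:many} earns $\Omega((\log m)^{-1/k'})V$. If $\delta<\frac12$, then $V=\OPT$ and $k'=k$, and we are done.

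If $\delta=\frac12$, then $k=1$, and Step~\ref{step:many} suffices when $V\ge\OPT/2$. Otherwise, by Lemma~\ref{lem:check}, some group $G$ has $\opt(G)=\Omega(\OPT/\log m)$, and Step~\ref{step:one} suffices.
\end{proof}

\section{Submodular Optimization with Capacity Reserved at Every Scale}
\label{sec:select}

We sample groups from a scaled fractional solution. The tail bound uses symmetric polynomials, following Schmidt, Siegel and Srinivasan~\cite{SSS95}.

\begin{proof}[Proof of Theorem~\ref{thm:select}]
Take the checkpoints of Lemma~\ref{lem:check}, and let $a_{\tau,G}=s(G,\tau)/C(\tau)\in[0,\delta]$. The polytope
\[
\Big\{y\in[0,1]^{\cG}:\ \sum_Ga_{\tau,G}\,y_G\le1\text{ for every checkpoint }\tau\Big\}
\]
contains the indicator vector of every set of groups of load at most $1$. Let $F$ be the multilinear extension of $f$. With high probability, the continuous greedy algorithm~\cite{CCPV11} finds a point $y$ in this polytope with $F(y)\ge(1-e^{-1}-0.1)f^*\ge f^*/2$.

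Let $\alpha=\eps(4d)^{-1/k}$. Form $S$ by taking each group $G$ independently with probability $\alpha y_G$. Since $F$ is concave along non-negative directions, $\mu=\E f(S)\ge\alpha f^*/2$.

Fix a checkpoint $\tau$. Let $Z_G=a_{\tau,G}$ if $G\in S$ and $Z_G=0$ otherwise, and let $Z=\sum_GZ_G$. Let $Y$ be the sum of $Z_{G_1}\cdots Z_{G_k}$ over all ordered tuples of $k$ distinct groups. By independence, $\E Y\le(\E Z)^k\le\alpha^k$. If $Z>\frac12-2\eps$, then summing over one index at a time gives
\[
Y\ge Z(Z-\delta)\cdots(Z-(k-1)\delta)\ge\eps^k .
\]
Hence $\Pr[Z>\frac12-2\eps]\le(\alpha/\eps)^k=1/(4d)$. By a union bound, with probability at least $\frac34$ we have $\lambda(I(S))\le(1+\eps)(\frac12-2\eps)\le\frac12-\eps$.

Let $v=\max_Gf(\{G\})$. If $v\ge\mu/16$, then the best single group satisfies the theorem, as $\delta\le\frac12-3\eps$. Otherwise, the Efron--Stein inequality and submodularity give
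\[
\operatorname{Var}f(S)\le\E\sum_{G\in S}\big(f(S)-f(S\setminus\{G\})\big)^2\le v\,\E\sum_{G\in S}\big(f(S)-f(S\setminus\{G\})\big)\le v\mu\le\frac{\mu^2}{16}.
\]
By Chebyshev's inequality, $f(S)\ge\mu/2$ with probability at least $\frac34$. So $S$ satisfies the theorem with probability at least $\frac12$. We repeat the sampling, and return the best set of load at most $\frac12-\eps$ among the samples and the single groups.
\end{proof}

\section{Filling Phase}
\label{sec:fill}

In this section we prove Theorem~\ref{thm:fill}. Fix $X$ with $\lambda(X)\le\frac12$.

A \emph{reservation} $U=(U_1,\dots,U_m)$ is a packing of a subset of $X$ in which each $U_j$ is either a single item or \emph{thin}, meaning that $s(U_j)\le c_j/4$. Bin $j$ is \emph{active} if $U_j\ne\emptyset$. The reservation is \emph{$K$-sparse} if the indices of all active bins are congruent modulo $K$.

Any packing contains a reservation with at least $\frac17$ of its profit. To see this, split the contents of bin $j$ into singletons, and merge two parts as long as their total size is at most $c_j/4$. In the end any two parts together exceed $c_j/4$, so at most seven parts remain. Keep the most profitable one.

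We extend a reservation by Algorithm~\ref{alg:fill}.

\begin{algorithm}[h]
\caption{\Fill$(U)$}
\label{alg:fill}
\begin{algorithmic}[1]
\State Start from the packing $U$.
\For{each item $i\in X$ outside $U$, in non-increasing order of size}
\State If no bin has room for $i$, stop and \emph{fail at} $t=s_i$.
\State Otherwise, put $i$ in the bin of largest index that has room for it.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{The State at a Failure}

Suppose that \Fill$(U)$ fails at $t$, and consider the packing at that moment. An item is \emph{large} if its size is at least $t$. Every item placed by {\Fill} is large. Bin $j$ is \emph{eligible} if $c_j\ge t$. The \emph{excess} $e_j$ of an eligible bin is the total size of its large items minus $c_j/2$. The failing item is large and unpacked, so
\begin{equation}
\label{eq:excess}
t+\sum_{j\text{ eligible}}e_j\ \le\ s(X,t)-\frac{C(t)}2\ \le\ -\Big(\frac12-\lambda(X)\Big)C(t)\ \le\ 0 .
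\end{equation}
For an active bin, let $r_j=s(U_j)$ and $\beta_j=\max\{r_j,c_j-r_j\}$. An eligible active bin is \emph{blocked} if $\beta_j<t$.

\begin{lemma}
\label{lem:excess}
Let $j$ be an eligible bin.
\begin{enumerate}
\item[(i)] If $j$ is blocked, then $c_j<2t$ and $e_j=-c_j/2$.
\item[(ii)] If $j$ is not blocked, then it contains a large item, so $e_j\ge t-c_j/2$.
\item[(iii)] If $j$ is inactive, then $e_j\ge|c_j/2-t|$.
\item[(iv)] If $c_j\ge4t$, then $e_j\ge c_j/4-t\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
A blocked bin has no large reserved item and no room for a large item, and $c_j/2\le\beta_j<t$. This gives (i).

For the other parts, note that every bin has free space less than $t$. If $j$ is inactive or $c_j-r_j\ge t$, then {\Fill} has placed an item in $j$. If $r_j\ge t>c_j-r_j$, then $U_j$ is not thin, so it is a single large item. This gives (ii). An inactive bin holds only large items, of total size more than $c_j-t$. Together with (ii), this gives (iii). If $c_j\ge4t$, then $U_j$ is thin or is a single large item. So the large items in $j$ have total size more than $\frac34c_j-t$, which gives (iv).
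\end{proof}

Call a bin \emph{exposed} if it is active and $t\le c_j<4t$, and let $A$ be the number of exposed bins. By Lemma~\ref{lem:excess}, only exposed bins can have negative excess, and each of them has $e_j>-t$. So \eqref{eq:excess} implies
\begin{equation}
\label{eq:exposed}
A\ge2\qquad\text{and}\qquad\Big(\frac12-\lambda(X)\Big)C(t)+\sum_{j\text{ eligible, not exposed}}e_j\ <\ (A-1)t .
\end{equation}
In particular, {\Fill} succeeds if at most one bin is active. Hence $X$ has a complete packing.

\begin{proof}[Proof of Theorem~\ref{thm:fill}(a)]
Let $K=\lceil1/\eps\rceil\le2/\eps$. Take the packing of Lemma~\ref{lem:phi}, extract a reservation, and keep the best residue class of bins modulo $K$. This gives a $K$-sparse reservation of profit at least $\phi(X)/(14K)\ge\eps\,\phi(X)/28$.

Suppose that {\Fill} fails on it. There are at least $(A-1)K$ bins from the first exposed bin to the last, and all of them are eligible. Thus $(\frac12-\lambda(X))C(t)\ge\eps(A-1)Kt\ge(A-1)t$, contradicting \eqref{eq:exposed}.
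\end{proof}

\subsection{Learning from a Failure}

For an integer $z$, the \emph{window} of index $z$ is the set of bins with $1.01^z\le c_j<1.01^{z+1}$. A reservation is \emph{spread} if it is $300$-sparse, bin $1$ is inactive, and the windows that contain active bins have indices congruent modulo $300$. For a window $W$, a size $a$ and a complete packing $P$ of $X$, define
\begin{align*}
D(W,a)&=|\{j\in W:\ j\text{ is active in }U\text{ and }\beta_j<a\}|,\\
\free_P(W,a)&=|\{j\in W:\ P\text{ puts no item of size at least }a\text{ in bin }j\}|.
\end{align*}

\begin{lemma}
\label{lem:cut}
Suppose that {\Fill} fails on a spread reservation $U$. Then some $U_j$ is not thin. Moreover, in polynomial time one can find a window $W$ and an item size $a$ such that $D(W,a)\ge2$ and
\[
\free_P(W,a)\le137\,D(W,a)\qquad\text{for every complete packing $P$ of $X$.}
\]
\end{lemma}

\begin{proof}
Let the failure be at $t$. The proof has four steps.

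\medskip\noindent\textbf{Step 1: The exposed bins have capacity close to $2t$.}
The capacities of the exposed bins are within a factor $4$ of each other. Since $1.01^{299}>19$, these bins lie in a single window $W$. Let $[c,1.01c)$ be its range of capacities, and note that $t<1.01c$. At least $299(A-1)$ inactive eligible bins of $W$ lie between the exposed bins. If $t\notin[0.49c,0.52c]$, then by Lemma~\ref{lem:excess}(iii) each of them has excess at least $0.01c>t/101$. This contradicts \eqref{eq:exposed}. Hence $t\in[0.49c,0.52c]$, and
\begin{equation}
\label{eq:window}
c_j>1.9t\quad\text{and}\quad c_j/2-t<t/30\qquad\text{for all }j\in W .
\end{equation}
An active bin outside $W$ is either not eligible or has $c_j>20t$. In the second case, $e_j\ge c_j/5$ by Lemma~\ref{lem:excess}(iv).

\medskip\noindent\textbf{Step 2: Few bins have noticeable excess.}
Let $D=D(W,t)$, which is the number of blocked bins. Call an eligible bin \emph{irregular} if $e_j\ge t/10$, and \emph{regular} if it is neither irregular nor blocked.

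Consider a bin $j$ that has negative excess and is not blocked. It is an active bin of $W$. Since $U$ is spread, bin $j-1$ exists and is inactive. By Lemma~\ref{lem:excess} and \eqref{eq:window},
\[
-e_j\le c_j/2-t\le\min\{t/30,\ e_{j-1}\}.
\]
Charge this deficit to bin $j-1$. Afterwards only blocked bins have negative excess, and every irregular bin keeps at least $\frac23$ of its excess. So \eqref{eq:excess} gives
\[
t+\frac23\sum_{j\text{ irregular}}e_j\le\sum_{j\text{ blocked}}\frac{c_j}2 .
\]
Each term on the right is less than $t$. Hence $D\ge2$, and the irregular bins have total excess at most $1.5Dt$. A blocked bin is not thin, as a thin bin of $W$ has $\beta_j\ge\frac34c_j>t$. This proves the first claim of the lemma.

There are at most $15D$ irregular bins. Each of them has $c_j\le22e_j$. Indeed, $c_j\le2e_j+2t$ if $j$ is inactive, $c_j<2.1t$ if $j\in W$, and $c_j\le5e_j$ otherwise. So their total capacity is at most $33Dt$.

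A regular bin is inactive or lies in $W$, and in both cases $1.8t<c_j<2.2t$. Its large items have total size less than $c_j/2+t/10<1.2t$. Thus it contains exactly one large item.

\medskip\noindent\textbf{Step 3: The choice of $a$.}
Let $j^*$ be the smallest index of an inactive regular bin, and let $a$ be the size of the only item in that bin. Then $t\le a<1.2t$ and $c_{j^*}<a+t\le2a$. If there is no such bin, set $j^*=m+1$ and $a=t$. Let $R$ be the set of regular bins of index at least $j^*$.

A regular bin $j<j^*$ is active. So bin $j-1$ is eligible and inactive, and by the choice of $j^*$ it is irregular. Hence at most $15D$ regular bins lie outside $R$. The eligible bins outside $R$ therefore have total capacity at most
\[
2Dt+33Dt+15D\cdot2.2t=68Dt .
\]
In particular, there are at most $68D$ such bins, and in any packing they hold at most $68D$ large items.

We claim that all but at most $D(W,a)$ bins of $R$ contain an item of size at least $a$. Let $j\in R$ contain no such item, so that $j>j^*$. When {\Fill} placed an item in $j^*$, bin $j$ had no room for it. At that time $j$ held only reserved items, since all items placed earlier have size at least $a$. As $a<c_j$, bin $j$ is active and $c_j-r_j<a$. Also $r_j<a$, because $U_j$ is either thin or a single item smaller than $a$. So $\beta_j<a$. Active regular bins lie in $W$, which proves the claim.

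\medskip\noindent\textbf{Step 4: Counting.}
By the claim, $X$ has at least $|R|-D(W,a)$ items of size at least $a$. A complete packing $P$ puts at most $68D$ of them outside $R$. It puts at most one in each bin of $R$, since these bins have capacity less than $2a$. So at most $D(W,a)+68D$ bins of $R$ receive none. Finally, $|W\setminus R|\le68D$ and $2\le D\le D(W,a)$. Therefore $\free_P(W,a)\le D(W,a)+136D\le137D(W,a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fill}(b)]
By emptying bins, we can turn any reservation into one that is spread or has only bin $1$ active, while keeping a $1/(300^2+1)$ fraction of the profit. We call this \emph{spreading}. If only bin $1$ is active, {\Fill} succeeds.

Let $P$ be a complete packing of profit $\opt(X)$. Call a pair $(i,j)$ \emph{small} if $s_i\le c_j/4$, and \emph{big} if $c_j/4<s_i\le c_j$. For each of the two types, we find a complete packing with a constant fraction of the profit that $P$ earns from pairs of that type. We return the better one.

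\medskip\noindent\textbf{Small pairs.}
Set all other profits to zero, apply Lemma~\ref{lem:phi}, and discard the pairs that are not small. Extract a reservation and spread it. All of its bins are thin, so {\Fill} succeeds by Lemma~\ref{lem:cut}.

\medskip\noindent\textbf{Big pairs.}
For each non-empty window $W$ and item size $a$, we maintain an integer $B(W,a)\ge\free_P(W,a)$. Initially $B(W,a)=|W|$. A set of big pairs is \emph{admissible} if it is a matching between items and bins and, for all $W$ and $a$, at most $B(W,a)$ of its pairs $(i,j)$ satisfy
\begin{equation}
\label{eq:adm}
j\in W\quad\text{and}\quad\max\{s_i,c_j-s_i\}<a .
\end{equation}
The sets of pairs defined by \eqref{eq:adm} form a laminar family. So the admissible sets are the common independent sets of three matroids, and the greedy algorithm finds one with at least $\frac13$ of the maximum profit~\cite{KH78}.

The packing $P$ has at most three big pairs in each bin. Keeping the best one in each bin gives an admissible set, because a bin whose pair satisfies \eqref{eq:adm} holds no item of size at least $a$ in $P$. Thus the greedy set has at least $\frac19$ of the profit of the big pairs of $P$.

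Within each window, sort the greedy pairs by $\max\{s_i,c_j-s_i\}$, and keep the most profitable residue class of positions modulo $300$. Spread the resulting reservation. It has a constant fraction of the profit, and satisfies $D(W,a)\le\lceil B(W,a)/300\rceil$ for all $W$ and $a$. If {\Fill} succeeds on it, we are done. Otherwise, Lemma~\ref{lem:cut} gives $W$ and $a$ with $D(W,a)\ge2$ and
\[
B(W,a)>300\,(D(W,a)-1)\ge150\,D(W,a)>\free_P(W,a).
\]
We may therefore decrease $B(W,a)$ by one and start again. The bounds remain non-negative and initially sum to at most $nm$, so there are at most $nm$ failures.
\end{proof}

\section{Hardness of Approximation}
\label{sec:hard}

In this section $n$ denotes the number of clauses of a 3-CNF formula. For constants $\gamma>0$ and $\Delta$, consider formulas in which each variable occurs in at most $\Delta$ clauses. The \emph{gap problem} is to distinguish satisfiable formulas from \emph{no-instances}, in which every assignment violates more than $\gamma n$ clauses. We use two hypotheses, both for randomized algorithms.
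\begin{itemize}
\item ETH states that 3-SAT needs time exponential in the number of variables. By sparsification~\cite{IPZ01} and Dinur's PCP of quasi-linear length~\cite{D07}, it implies that, for some $\gamma,\Delta,c_0$, the gap problem cannot be solved in time $2^{n/\log^{c_0}n}$.
\item Gap-ETH~\cite{D16,MR17} states that, for some $\gamma,\Delta$ and $\xi>0$, the gap problem cannot be solved in time $O(2^{\xi n})$.
\end{itemize}

\begin{theorem}
\label{thm:hard}
Fix $0<\delta\le\frac12$ and let $k=\lceil1/(2\delta)\rceil$. The following hold for {\ggap}$(\delta)$, even if all capacities are powers of $4$ and every group has profit $1$ wherever it is placed.
\begin{enumerate}
\item[(a)] Under ETH, there is a constant $c$ such that no polynomial time algorithm has ratio $(\log\log m)^c/(\log m)^{1/k}$ for all large $m$.
\item[(b)] Under Gap-ETH, if $1/(2\delta)$ is not an integer, no polynomial time algorithm has ratio $\omega((\log m)^{-1/k})$.
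\end{enumerate}
\end{theorem}

\subsection{Classes and Tests}

The reduction has integer parameters $\rho\ge1$ and $K>k$. Set
\[
g=\lceil(4/\gamma)\ln K\rceil,\qquad L=g\rho,\qquad r=\lceil4\rho/\gamma\rceil .
\]
We will have $L\le n$. Split the clauses into $L$ \emph{blocks} of at most $2n/L$ clauses each. We choose $K$ \emph{classes}, each consisting of at most $g$ blocks, such that any $r$ classes together miss at most $\gamma L/2$ blocks. Such classes exist. If each class draws $g$ blocks independently at random, the requirement fails with probability at most
\[
K^r2^Le^{-\gamma rg/2}\le(2/e)^L<1,
\]
because $\gamma rg/4\ge\max\{r\ln K,L\}$. Exhaustive search finds the classes in time $L^{gK}2^K\operatorname{poly}(K,L)$.

Let $V_a$ be the set of variables in the clauses of class $a\in[K]$. A \emph{label} of $a$ is an assignment to $V_a$ that satisfies these clauses. Each class has at most $2^{6n/\rho}$ labels. Two labels \emph{agree} if they coincide on their common variables. A satisfiable formula has $K$ pairwise agreeing labels, one from each class. A no-instance does not have $r$ pairwise agreeing labels from distinct classes, since they would satisfy all but at most $\gamma n$ clauses.

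A \emph{test} consists of a set $A$ of $k$ classes, a \emph{leader} $a\in A$, a non-empty set $J\subseteq[K]\setminus\{a\}$ of \emph{probed} classes, and sets of variables $Y_1,\dots,Y_q$. We use one of two families of tests.
\begin{description}
\item[Family I.] There is a test for each $A$ and $a\in A$, with $J=[K]\setminus A$. The sets $Y_h$ partition the variables according to the set of blocks in which they occur. Thus $q\le(L+1)^\Delta$. Let $\kappa=1$.
\item[Family II.] This family requires that $1/(2\delta)$ is not an integer, so that $k\ge2$ and $2k\delta>1$. There is a test for each $A$ and distinct $a,a'\in A$, with $J=\{a'\}$, $q=1$ and $Y_1=V_a\cap V_{a'}$. Let $\kappa=\lceil1/(2k\delta-1)\rceil$.
\end{description}
Each family has $d=\Theta(K^k)$ tests. In every test, each $Y_h$ is contained in or disjoint from the variable set of each class in $J\cup\{a\}$. Moreover, for $a'\in J$, the set $V_a\cap V_{a'}$ is a union of sets $Y_h$.

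Fix a test, and let $Q=2q$ and $H=2^{3n}$. We give each label of a class in $J\cup\{a\}$ a vector in $\{0,\dots,H-1\}^Q$. If the label assigns $Y_h$, let $v<H$ be the number encoded by its values on $Y_h$, and set coordinates $2h-1$ and $2h$ to $v$ and $H-1-v$. Otherwise, set both coordinates to $H-1$ for the leader, and to $0$ for a probed class. A label of the leader with vector $x$ and a label of a probed class with vector $y$ then agree if and only if $y\le x$ in every coordinate.

\subsection{The Instance}

There is one group for each label of each class. For each test $\ell=1,\dots,d$, we create a \emph{level} of $M_\ell$ bins of capacity $4^{-\ell}$, and add items to the groups. For test $\ell$ and $h\in[Q]$, define
\begin{gather*}
\Lambda=\Lambda_\ell=k+3\sum_{\ell'<\ell}4^{\ell-\ell'}M_{\ell'},\qquad w_h=4\Lambda(|J|+1)^{h-1},\\
b=4\kappa\Lambda(|J|+1)^Q,\qquad M_\ell=k(b+1),\qquad\eta=\frac1{2b(Q+1)H}.
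\end{gather*}
Summing the geometric series gives
\begin{equation}
\label{eq:geom}
|J|\sum_{h'<h}w_{h'}=w_h-4\Lambda,\qquad|J|\sum_{h\le Q}w_h<\frac b\kappa .
\end{equation}
The items of level $\ell$ are as follows, with sizes in units of $4^{-\ell}$.
\begin{itemize}
\item Each group of a class in $A$ gets $b$ \emph{blockers}. In a group of the leader with vector $x$, for each $h\in[Q]$, exactly $|J|w_h$ blockers have \emph{type} $h$ and size $\frac12+\eta(hH-x_h)$. All other blockers have no type, and size $\frac12+\eta(Q+1)H$.
\item Each group of a class in $J$, with vector $y$, gets $w_h$ \emph{probes} of type $h$ and size $\frac12-\eta(hH-y_h)$, for each $h\in[Q]$.
\end{itemize}
Finally, one item of each group has profit $1$ in every bin in which it fits. All other profits are zero.

All these sizes are within $1/(2b)\le\frac1{32}$ of $\frac12$, and hence exceed $\frac13$. So the items of level $\ell$ fit in no later level, and the earlier levels together hold at most $\Lambda-k$ of them. A bin of level $\ell$ holds at most two of them, and at most one blocker. In such a bin, a probe of type $h$ fits next to a blocker exactly when the blocker has type $h'<h$, or has type $h$ and $y_h\le x_h$.

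\begin{lemma}
\label{lem:reduction}
Every group has load at most $\delta$. If the formula is satisfiable, then $\OPT\ge K$. If it is a no-instance, then $\OPT<k(r+k)$.
\end{lemma}

\begin{proof}
In units of $4^{-\ell}$, the blockers of one group at level $\ell$ have total size at most $(b+1)/2=M_\ell/(2k)$. By \eqref{eq:geom}, its probes have total size at most $M_\ell/(2k\kappa)$. In Family I no group has both kinds at one level, and $1/(2k)\le\delta$. In Family II we have $(1+1/\kappa)/(2k)\le\delta$. So the items of a group at any level take at most a $\delta$ fraction of the capacity of that level. If $t$ is the size of an item of level $\ell$, then $C(t)$ is the capacity of levels $1,\dots,\ell$, and all items of size at least $t$ belong to these levels. This bounds the load.

Suppose that the formula is satisfiable, and select $K$ groups with pairwise agreeing labels, one from each class. At each level, put their $kb$ blockers in distinct bins. There are $|J|w_h$ probes of type $h$, and each fits next to any of the $|J|w_h$ blockers of type $h$. Hence $\OPT\ge K$.

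Now take any feasible solution. Each class belongs to the set $A$ of some test, and at most $M_\ell+\Lambda-k<(k+1)b$ blockers of that level can be packed. So the solution has at most $k$ groups from each class. Choose one representative group from each class that appears in the solution.

Consider a test in which all classes of $A$, and some class $a'\in J$, have representatives. We claim that the representatives of the leader and of $a'$ agree. The representatives of $A$ have $kb$ blockers of this level, and at most $\Lambda-k$ of them are packed in earlier levels. So at most $\Lambda$ bins of the level contain none of these blockers. Suppose that $y_h>x_h$ for some $h$, and consider the $w_h$ probes of type $h$ of the representative of $a'$. At most $\Lambda$ of them are in earlier levels. At most $2\Lambda$ are in the bins without these blockers. Each remaining probe needs its own blocker of a type below $h$, and by \eqref{eq:geom} there are $w_h-4\Lambda$ of those. So at most $w_h-\Lambda$ of the probes are packed, a contradiction.

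Suppose that at least $r+k-1$ classes appear. Set $k-1$ of them aside, and let $a,a'$ be any two of the others. In Family I, let $A$ consist of $a$ and the classes set aside. In Family II, let $A$ consist of $a$, $a'$ and $k-2$ of those classes. The claim shows that the representatives of $a$ and $a'$ agree. We obtain $r$ pairwise agreeing labels from distinct classes, so the formula is not a no-instance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We have $\Lambda_{\ell+1}-k=4(\Lambda_\ell-k)+12M_\ell$. So from one level to the next, $\Lambda$ grows by a factor between $2$ and $O(k\kappa)(|J|+1)^Q$. It follows that
\[
d\le\log m\le O\big(dQ\log(|J|+1)\big),
\]
where the hidden constant depends only on $\delta$. Given the classes, the instance can be written in time $2^{6n/\rho}\operatorname{poly}(n,K,m)$.

For (a), use Family I with $\rho=\lceil\log^{c_0+1}n\rceil$ and $K=\lceil n^{1/(2k)}\rceil$. Then $L$, $Q$ and $r$ are polylogarithmic in $n$. Hence $\Omega(K^k)\le\log m\le K^k\log^{O(1)}n$, and $\log\log m=\Theta(\log n)$. For a suitable constant $c$ and large $n$, the gap in Lemma~\ref{lem:reduction} satisfies
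\[
\frac K{k(r+k)}\ge\frac{(\log m)^{1/k}}{(\log\log m)^c}.
\]
Finding the classes, writing the instance and running a polynomial time algorithm on it takes time $2^{O(n/\rho)}$. An algorithm with the stated ratio would thus contradict ETH.

For (b), suppose that an algorithm runs in time $O(N^{c'})$, where $c'\ge1$, and has ratio $f(m)/(\log m)^{1/k}$, where $f(m)\to\infty$. Use Family II with $\rho=\lceil12c'/\xi\rceil$. This fixes $r$, independently of $K$. Here $Q=2$ and $|J|=1$, so $m$ depends only on $K$ and $\delta$, and $\log m=\Theta(K^k)$. On a satisfiable formula, the algorithm earns at least $f(m)K/(\log m)^{1/k}=\Omega(f(m))$. For a large enough constant $K$, this is at least $k(r+k)$. We then solve the gap problem in time $2^{\xi n/2}\operatorname{poly}(n)$, contradicting Gap-ETH.
\end{proof}

\section{A Constant Ratio in Quasi-Polynomial Time}
\label{sec:quasi}

From here on, $n$ is again the number of items.

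\begin{theorem}
\label{thm:quasi}
{\ggap}$(\frac12)$ has a randomized $\Omega(1)$-approximation algorithm with running time $N^{O(\log^4N)}$.
\end{theorem}

We need two lemmas. The first rounds a fractional choice of \emph{configurations}, which are pairs $(j,S)$ of a bin and a set of items.

\begin{lemma}
\label{lem:round}
Let the items be numbered in non-increasing order of size. Let $z\ge0$ be a vector indexed by a given list of configurations $(j,S)$, all with $s(S)\le c$, and with at most $\nu$ fractional entries, where $\nu\ge1$. Suppose that $\sum_Sz_{j,S}=1$ for each bin $j$, and that $\sum_{(j,S):\,i\in S}z_{j,S}\le1$ for each item $i$. In polynomial time one can choose a listed configuration $(j,S_j)$ for each bin, such that
\begin{enumerate}
\item[(i)] $\displaystyle\sum_j|S_j\cap[i]|\ \ge\ \sum_{j,S}z_{j,S}\,|S\cap[i]|-8(1+\log\nu)\frac c{s_i}$ for every item $i$;
\item[(ii)] $\displaystyle\sum_i\max\{p_{i,j}:i\in S_j\}\ \ge\ \frac15\sum_{j,S}z_{j,S}\sum_{i\in S}p_{i,j}$, where $\max\emptyset=0$.
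\end{enumerate}
\end{lemma}

\begin{proof}
For an item $i$, let $\pi_1<\pi_2<\cdots$ be its distinct positive profits, and let $\pi_0=0$. For each $h\ge1$, create the set $Q=\{(j,S):i\in S,\ p_{i,j}\ge\pi_h\}$ with weight $\omega_Q=\pi_h-\pi_{h-1}$. Write $z(Q)=\sum_{v\in Q}z_v$. The fractional profit is $\sum_Q\omega_Qz(Q)$. For integral $z$, the left side of (ii) is the total weight of the sets with $z(Q)\ge1$. Define
\[
\Phi(z)=\sum_Q\omega_Q\Big(10z(Q)-z(Q)^2-4\sum_{v\in Q}z_v(1-z_v)\Big).
\]
Initially $z(Q)\le1$, so $\Phi(z)$ is at least $5$ times the fractional profit. For integral $z$, the bound $10x-x^2\le25$ shows that $\Phi(z)$ is at most $25$ times the left side of (ii). So (ii) holds if we make $z$ integral without decreasing $\Phi$.

We change only fractional entries, and work in phases. A phase that starts with $\nu_0$ fractional entries ends when at most $\nu_0/2$ remain. So there are at most $1+\log\nu$ phases. At the start of a phase, the \emph{mass} of item $i$ is $s_i$ times the number of fractional configurations that contain it. The total mass is at most $\nu_0c$. Scan the items in order, and call an item a \emph{breakpoint} if it brings the mass since the last breakpoint to at least $8c$. There are at most $\nu_0/8$ breakpoints.

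During the phase we preserve $\sum_Sz_{j,S}$ for each bin $j$, and the prefix count $\sum z_{j,S}|S\cap[i]|$ for each breakpoint $i$. For any other $i$, the items of $[i]$ after the last breakpoint occur at most $8c/s_i$ times in fractional configurations. So its prefix count changes by at most $8c/s_i$ in the phase. This gives (i).

It remains to describe one step. Suppose that $\nu'>\nu_0/2$ entries are fractional. A bin with a fractional entry has at least two, so the preserved quantities impose at most $\nu'/2+\nu'/4$ linear equations. The permitted directions thus form a subspace of dimension at least $\nu'/4$.

Let $A$ be the matrix $\sum_Q\omega_Q\mathbf 1_Q\mathbf 1_Q^{\top}$, restricted to the fractional entries, and let $\Delta$ be its diagonal part. Along a direction $y$, the function $\Phi$ is quadratic, with leading coefficient $y^{\top}(4\Delta-A)y$. The matrix $A$ is positive semidefinite, so its rows with zero diagonal entry vanish. On the other coordinates, $\Delta^{-1/2}A\Delta^{-1/2}$ is positive semidefinite with trace at most $\nu'$, so fewer than $\nu'/4$ of its eigenvalues exceed $4$. By Sylvester's law of inertia, $4\Delta-A$ has fewer than $\nu'/4$ negative eigenvalues. Hence some permitted direction $y\ne0$ has $y^{\top}(4\Delta-A)y\ge0$.

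The function $\Phi$ is convex on the line through $z$ in direction $y$. We move to the better of the two points where this line leaves the unit cube. This makes another entry integral and does not decrease $\Phi$. Symmetric Gaussian elimination finds an integral $y$ of polynomial length. A step multiplies the common denominator of $z$ by at most one entry of $y$, so all numbers keep polynomial length.
\end{proof}

The second lemma makes room in the largest bins. Set
\[
\rho=18+8\log n,\qquad b=\lceil2\rho(1+\ln n)\rceil+1,\qquad T=8b+2,\qquad\sigma=\frac{c_1}{4T}.
\]
Bins $1,\dots,T$ are \emph{top} bins, and the others are \emph{low} bins. By adding bins that are too small for any item, we may assume that a low bin exists.

\begin{lemma}
\label{lem:room}
Consider a solution of profit $V>0$ in which no group earns more than $V/16$. Then some subset $Y$ of its groups has a complete packing of profit at least $V/32$, in which bin $1$ is at most a quarter full and $b$ of the bins $2,\dots,T$ are empty.
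\end{lemma}

\begin{proof}
Greedily form eight disjoint sets of groups, each with profit in $[V/16,V/8)$. For each set, add the fraction of bin $1$ that it uses to the average fraction of a top bin that it uses. These eight numbers sum to at most $2$. Keep a set $Y$ whose number is at most $\frac14$, and remove all other groups.

Now bin $1$ is at most a quarter full, and at least $T/2-1=4b$ of the other top bins are at most half full. Pair up the $2b$ least profitable of these bins. In each pair, move the contents of the smaller bin into the larger one. This loses at most half of the profit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quasi}]
Let $k=\lceil\log\log(4m)\rceil\ge2$. Call a group \emph{light} if its load is at most $1/(4k)$, and \emph{heavy} otherwise. Apply Theorem~\ref{thm:select} to the light groups, with $f=\psi$ and $\eps=\frac1{12}$, followed by Theorem~\ref{thm:fill}(a). Since $(4d)^{-1/k}=\Omega(1)$, this earns a constant fraction of the profit of the light groups in an optimal solution. Also pack each group alone, by Theorem~\ref{thm:fill}(b).

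It remains to treat the case where the heavy groups of an optimal solution earn $V\ge\OPT/2>0$, and none of them earns more than $V/16$. Apply Lemma~\ref{lem:room} to these groups. Call the resulting packing of $I(Y)$ the \emph{target}, and let $V_Y\ge V/32$ be its profit. We find a complete packing of $I(Y)$ with profit at least $V_Y/14$.

\medskip\noindent\textbf{Guessing.}
We guess the set $Y$, the $b$ empty top bins, and the largest profit $\pi\le V_Y$ that one item earns in the target. We also guess the items larger than $\sigma$ in each top bin, and place them there. By Lemma~\ref{lem:check}, $|Y|=O(\log m\log\log m)$. At most $4T^2=O(\log^4N)$ items are guessed. So there are $N^{O(\log^4N)}$ guesses. We try all of them and keep the best feasible outcome. Below we analyze the correct guess.

Let $X$ be the set of remaining items of $I(Y)$, numbered in non-increasing order of size. Let $V_X$ be their profit in the target.

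\medskip\noindent\textbf{The linear program.}
Form a {\gap} instance on $X$ without the $b$ empty bins. Reduce the capacity of bin $1$ to $c_1/4$, and subtract the guessed items from the capacities of the top bins. Forbid items larger than $\sigma$ in top bins, and forbid pairs with $p_{i,j}>\pi$. Add a bonus $\Gamma=2n\pi$ to the profit of each allowed pair.

The configuration LP chooses a distribution over feasible sets for each bin, so that each item is covered to extent at most $1$. For any $\zeta>0$, it can be solved within a factor $1-\zeta$ in time polynomial in $N$ and $1/\zeta$~\cite{FGMS11}. The target shows that its optimum is at least $|X|\Gamma+V_X$, and the optimum is at most $n(\Gamma+\pi)$. So we can find a solution $z$ of value at least $|X|\Gamma+V_X-\pi/2$.

Let $u$ be the total uncovered extent of the items, and let $V_z\le n\pi$ be the profit of $z$ without the bonus. The value of $z$ is $(|X|-u)\Gamma+V_z$. Hence
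\[
u<1\qquad\text{and}\qquad V_z\ge V_X-V_Y/2 .
\]
We may take $z$ to be basic, by reoptimizing over its support. Then the size of the support exceeds the number of bins by at most $n$, so at most $2n$ entries are fractional.

\medskip\noindent\textbf{Rounding the low bins.}
Apply Lemma~\ref{lem:round} to the low bins, with $c=c_{T+1}$ and $\nu=2n$. Each occurrence of an item $i$ in a chosen configuration becomes a \emph{slot} of size $s_i$ with label $i$.

\medskip\noindent\textbf{Rounding the top bins.}
Let $x_{i,j}$ be the extent to which $z$ puts item $i$ in top bin $j$. Following~\cite{ST93}, cut the fractions in each bin, in the order of the items, into chunks of total extent $1$ (the last may be smaller). This gives a fractional matching between items and chunks. An integral matching on the same edges respects the reduced capacity of each bin, apart from the item matched to its first chunk.

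View the fractional matching as a flow. It leaves a source along a path $v_{|X|},\dots,v_1$, passes from $v_i$ to item $i$ on an arc of capacity $1$, and continues through the chunks to a sink. The flow entering $v_i$ is the total extent of the items of $[i]$ in top bins. Impose its floor as a lower bound on that arc. By integrality of flows, we get an integral matching of no smaller profit, in which each of these prefix counts drops by less than $1$. Each matched item becomes a slot with its own label.

In a bin whose reduced capacity is exceeded, we either remove the slot of the first chunk, or keep it and remove other slots until the bin is feasible. The better option keeps half of the profit of the bin. Either option removes total size at most $2\sigma$. All removed slots, of total size at most $2\sigma T=c_1/2$, move to the unused part of bin $1$.

\medskip\noindent\textbf{Placing the items.}
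An item that has slots with its own label takes the most profitable one. These items earn at least half of the profit of $z$ in the top bins. They also earn at least a fifth of its profit in the low bins. So they earn at least $V_z/7$. Together with the guessed items, the profit is at least $(V_Y-V_X)+V_z/7\ge V_Y/14$.

We process the other items in order. Item $i$ takes any free slot with label at most $i$, and is \emph{left over} if there is none. Let $n_i$ be the number of slots with label at most $i$. If $i$ is left over, then all these slots are used by items of $[i]$. So at most $i-n_i$ items of $[i]$ are left over. The two roundings and the bound $u<1$ give
\[
i-n_i<2\quad\text{if }s_i>c,\qquad\qquad i-n_i<2+8(1+\log(2n))\frac c{s_i}\le\frac{\rho c}{s_i}\quad\text{if }s_i\le c .
\]
For the first bound, note that items larger than $c$ do not occur in low bins.

Thus at most one item larger than $c$ is left over. It lies in a top bin of the target and was not guessed, so its size is at most $\sigma$. It fits in the last quarter of bin $1$. The $h$-th of the other leftover items has size at most $\rho c/h$. So their total size is at most $\rho c(1+\ln n)$, and each has size at most $c$. Next Fit packs them into the $b$ empty top bins.
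\end{proof}

\section{Discussion and Future Work}

Under ETH, we have determined the polynomial time approximability of {\ggap}$(\delta)$ with arbitrary capacities, up to a factor $(\log\log m)^{O(1)}$, for every fixed $\delta\le\frac12$. In this sense the method of reserved capacity from~\cite{KSSS19} is optimal, although quasi-polynomial time allows a constant ratio. The next result, proved in the Appendix, shows that two natural extensions of the model admit no approximation at all.

\begin{proposition}
\label{prop:limits}
It is NP-hard to decide whether $\OPT>0$, even with a single group, in each of the following cases.
\begin{enumerate}
\item[(a)] The group has load at most $\delta$, for any fixed $\delta>\frac12$.
\item[(b)] Sizes depend on the bin, and the group can be assigned fractionally, with items going only to bins in which they fit, using at most a $\delta$ fraction of each bin, for any fixed $\delta>0$.
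\end{enumerate}
\end{proposition}

Several questions remain. When $1/(2\delta)$ is an integer, our bounds differ by powers of $\log\log m$, and we do not know which is closer to the truth. The constants in Theorems~\ref{thm:fill} and~\ref{thm:quasi} are very small, and we made no attempt to optimize them. In particular, we do not improve the ratio $\frac16$ for identical bins. Finally, it would be interesting to find the best ratio achievable in quasi-polynomial time, and the least running time that permits a constant ratio.

\begin{thebibliography}{99}

\bibitem{AF+16} R.~Adany, M.~Feldman, E.~Haramaty, R.~Khandekar, B.~Schieber, R.~Schwartz, H.~Shachnai and T.~Tamir. All-or-nothing generalized assignment with application to scheduling advertising campaigns. \emph{ACM Transactions on Algorithms}, 12(3), 2016.

\bibitem{B19} N.~Bansal. On a generalization of iterated and randomized rounding. In \emph{STOC}, 2019. arXiv:1811.01597.

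\bibitem{BKNS12} N.~Bansal, N.~Korula, V.~Nagarajan and A.~Srinivasan. Solving packing integer programs via randomized rounding with alterations. \emph{Theory of Computing}, 8, 2012.

\bibitem{BR16} A.~Bar-Noy and G.~Rabanca. Tight approximation bounds for the seminar assignment problem. In \emph{WAOA}, 2016.

\bibitem{CCPV11} G.~Calinescu, C.~Chekuri, M.~P\'al and J.~Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM Journal on Computing}, 40(6), 2011.

\bibitem{CZK20} F.~Castillo-Zunino and P.~Keskinocak. Bi-criteria multiple knapsack problem with grouped items. arXiv:2006.00322, 2020.

\bibitem{C+17} P.~Chalermsook, M.~Cygan, G.~Kortsarz, B.~Laekhanukit, P.~Manurangsi, D.~Nanongkai and L.~Trevisan. From Gap-ETH to FPT-inapproximability: Clique, dominating set, and more. In \emph{FOCS}, 2017.

\bibitem{CK04} C.~Chekuri and S.~Khanna. On multidimensional packing problems. \emph{SIAM Journal on Computing}, 33(4), 2004.

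\bibitem{CK05} C.~Chekuri and S.~Khanna. A polynomial time approximation scheme for the multiple knapsack problem. \emph{SIAM Journal on Computing}, 35(3), 2005.

\bibitem{CZ16} L.~Chen and G.~Zhang. Packing groups of items into multiple knapsacks. In \emph{STACS}, 2016.

\bibitem{D07} I.~Dinur. The PCP theorem by gap amplification. \emph{Journal of the ACM}, 54(3), 2007.

\bibitem{D16} I.~Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

\bibitem{DKM24} I.~Doron-Arad, A.~Kulik and P.~Manurangsi. Fine grained lower bounds for multidimensional knapsack. arXiv:2407.10146, 2024.

\bibitem{FV06} U.~Feige and J.~Vondr\'ak. Approximation algorithms for allocation problems: Improving the factor of $1-1/e$. In \emph{FOCS}, 2006.

\bibitem{FGMS11} L.~Fleischer, M.~X.~Goemans, V.~S.~Mirrokni and M.~Sviridenko. Tight approximation algorithms for maximum separable assignment problems. \emph{Mathematics of Operations Research}, 36(3), 2011.

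\bibitem{GJ79} M.~R.~Garey and D.~S.~Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{IPZ01} R.~Impagliazzo, R.~Paturi and F.~Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 63(4), 2001.

\bibitem{KK82} N.~Karmarkar and R.~M.~Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. In \emph{FOCS}, 1982.

\bibitem{KH78} B.~Korte and D.~Hausmann. An analysis of the greedy heuristic for independence systems. \emph{Annals of Discrete Mathematics}, 2, 1978.

\bibitem{KSSS19} A.~Kulik, K.~Sarpatwar, B.~Schieber and H.~Shachnai. Generalized assignment via submodular optimization with reserved capacity. In \emph{ESA}, 2019. arXiv:1907.01745.

\bibitem{MR17} P.~Manurangsi and P.~Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In \emph{ICALP}, 2017.

\bibitem{R12} T.~Rothvoss. The entropy rounding method in approximation algorithms. In \emph{SODA}, 2012. arXiv:1104.4597.

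\bibitem{SSS95} J.~P.~Schmidt, A.~Siegel and A.~Srinivasan. Chernoff--Hoeffding bounds for applications with limited independence. \emph{SIAM Journal on Discrete Mathematics}, 8(2), 1995.

\bibitem{ST93} D.~B.~Shmoys and \'E.~Tardos. An approximation algorithm for the generalized assignment problem. \emph{Mathematical Programming}, 62, 1993.

\bibitem{S99} A.~Srinivasan. Improved approximation guarantees for packing and covering integer programs. \emph{SIAM Journal on Computing}, 29(2), 1999.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Some Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:phi}]
We follow~\cite{KSSS19}. Scale all sizes and capacities to integers. Replace item $i$ by $s_i$ vertices and bin $j$ by $c_j$ vertices, and join each vertex of $i$ to each vertex of $j$ by an edge of weight $p_{i,j}/s_i$. In the variables $s_ix_{i,j}$, the LP defining $\phi(X)$ is a transportation problem, so it has an integral optimum. Thus $\phi(X)$ is the maximum weight of a matching whose item vertices all come from $X$. This weight is a monotone submodular function of the set of available item vertices~\cite{BR16}, and hence of $X$.

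For the second claim, we may take $x_{i,j}=0$ whenever $s_i>c_j$, since these pairs have no profit. The rounding of~\cite{ST93} gives an integral assignment of profit at least $\phi(X)$, in which each bin is feasible after removing one item. That item fits in the bin by itself. As in~\cite{CK05}, keep either that item or the rest, whichever earns more.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
In both parts every item has profit $1$ wherever it fits. So $\OPT>0$ exactly when the group can be packed.

(a) We reduce from \textsc{Numerical Matching with Target Sums}~\cite{GJ79}. The input consists of positive integers $x_h,y_h,t_h$ for $h\in[q]$, with $\sum x_h+\sum y_h=\sum t_h$. The question is whether the $x$'s can be paired with the $y$'s so that the sums are $t_1,\dots,t_q$. Let $Z=1+\sum t_h$ and $L\ge3Z$. Create items of sizes $L+Z+x_h$ and $L+y_h$, and \emph{target} bins of capacities $2L+Z+t_h$. Add $p$ padding items of size $L+3Z$, and $p$ bins of capacity $2L$.

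Every item fits in every bin, so the load is the total size divided by the total capacity. It is at most $\delta$ if $L/Z$ and $p/q$ are large enough constants.

A solution of the matching problem clearly gives a packing. Conversely, a padding item cannot share a bin, so the other items must fit in $q$ bins. By their total size, these are the target bins, and they are filled exactly. No bin holds three items, so each target bin holds two. Two items of the first kind exceed its capacity, and two of the second kind do not fill it. So the packing solves the matching problem.

(b) We reduce from \textsc{Independent Set}, and may assume $\delta\le1$. Let $(V,E)$ be a graph with at least one edge, and let $q\ge2$ be the required size. By adding vertices adjacent to all others, we may assume that $|V|\ge2q/\delta$. Create a unit bin for each vertex, and $q$ items of size $1$ in all bins. For each edge, create an item of size $\delta/(2|E|)$ in the bins of its endpoints, and of size $2$ elsewhere.

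Spreading the unit items evenly and sending each edge item to an endpoint uses at most $\delta$ of each bin. The group can be packed if and only if the $q$ unit items can be placed so that every edge keeps a free endpoint. This is possible exactly when the graph has an independent set of size $q$.
\end{proof}

\end{document}
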